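# A SHORT PROOF OF THE OPTIMALITY OF (s,S) POLICIES WITH NON-QUASICONVEX COSTS

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of a theorem of Chen and Feng on the periodic-review inventory model with a setup cost, backlogging, and independent, identically distributed integer demands. The theorem states that if the loss function is first reorder-point optimal, a condition weaker than quasiconvexity, then the best $(s,S)$ policy minimizes the long-run average cost over all policies. We lower the two tails of the loss function to the average cost of that policy. After this change no order can recover its setup cost, and a telescoping sum gives the theorem. No optimality equation or result from dynamic programming is needed.

## 1. INTRODUCTION

Under an $(s,S)$ policy, an order is placed whenever the inventory position is at most $s$, and the order restores the position to $S$. Each order incurs a setup cost $K$. Each period incurs an expected holding and shortage cost $G(y)$, called the loss function, where $y$ is the position after ordering. Let $\gamma$ be the lowest long-run average cost among $(s,S)$ policies. The question of optimality is whether a policy of another form can cost less than $\gamma$.

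It cannot when $G$ is quasiconvex. Nonlinear shortage costs can destroy quasiconvexity, however, and Chen and Feng [3, Thm. 5] (CF hereafter) extended the result to the larger class of *first reorder-point optimal* loss functions. Their proof enlarges the model by allowing stock to be returned. It defines a relative value function in three pieces, one of them by a nonlinear recursion, and shows that this function is bounded. It then checks the optimality equation of the enlarged model on each piece, using a bound on the best order-up-to level, and invokes a verification theorem for average-cost dynamic programs.

Our objective is to prove the same theorem with less. We keep the model and replace $G$ by $\gamma$ outside the smallest interval containing $\{y:G(y)\le\gamma\}$. The relative cost of never ordering is then a single renewal sum, and it lies between $-K$ and $0$. This bound is all that has to be checked. The return option, the nonlinear recursion, the optimality equation, the verification theorem, and the lemmas locating the best $s$ and $S$ are no longer required.

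The optimality of $(s,S)$ policies goes back to Scarf [8] and Iglehart [6] for convex losses and to Veinott [10] for quasiconvex losses. Zheng [12] gave the short proof for quasiconvex losses, based on returns, that CF adapted. Other approaches use quasivariational inequalities (Benkherouf [1]), general Markov decision theory (Feinberg and Lewis [4]), or optimal stopping (van Foreest and Kilic [9]). Perera and Sethi [7] survey the field.

Three earlier works are closest to our argument. On the central interval, our function is the auxiliary function of CF minus $K$, and we bound it there as they do, following Zheng [12]. Replacing the loss by the optimal average cost *below* the reorder point is a device from the multi-echelon lower bounds of Chen and Zheng [2]. Most recently, for convex, coercive, Lipschitz losses, Hu [5, Lemma 1] supplements the classical optimality theorem with a function of oscillation at most $K$. That function satisfies a one-period inequality for the capped loss $\min\{G,\gamma\}$, and telescoping gives the finite-horizon bound (5) below. For convex losses our modified loss equals the capped one, so we claim no new idea in that case. For the class of CF, capping can lower the optimal cost and therefore fails (Section 4). The contribution here is the observation that lowering only the two tails, and keeping the peaks between them, proves their whole theorem.

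Section 2 sets out the model, and Section 3 contains the theorem and its proof. Section 4 works through an example, and Section 5 concludes.

## 2. THE MODEL AND ITS LOSS FUNCTION

### 2.1. Notation

Inventory positions are integers throughout. We write

- $x_t,\ y_t$ = the inventory positions in period $t$ before and after ordering
- $K$ = the setup cost, $K\ge0$
- $G(y)$ = the real-valued loss function, with a global minimizer $y_0$
- $D_t$ = the demand in period $t$, with $\phi_i=P[D_t=i]$ for $i=0,1,\dots$ and $\phi_0<1$
- $m(j)=\sum_{n\ge0}P[D_1+\cdots+D_n=j]$, the renewal density
- $M(k)=\sum_{j=0}^{k-1}m(j)$.

The numbers $m(j)$ are finite because $\phi_0<1$. Conditioning on $D_1$ gives the renewal equation

$$
m(j)=\mathbf 1_{\{j=0\}}+\sum_{i=0}^{j}\phi_i\,m(j-i). \tag{1}
$$

### 2.2. The Periodic Review System

Demands are independent and identically distributed, and shortages are backlogged. As in CF, any lead time is absorbed into $G$. Starting from a given $x_1$, an *admissible policy* chooses $y_t\ge x_t$ in period $t$, after which $x_{t+1}=y_t-D_t$. The choice may be randomized and may depend on the whole past. It cannot anticipate demand, so $D_t$ is independent of $y_t$. The expected cost of the first $n$ periods is

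$$
J_n=E\sum_{t=1}^{n}\big[K\mathbf 1_{\{y_t>x_t\}}+G(y_t)\big].
$$

Since $G$ is bounded below, $J_n$ is well defined, though possibly $+\infty$.

For an $(s,S)$ policy with $s<S$, the standard renewal-reward formula (see Veinott and Wagner [11]) states that, from every $x_1$,

$$
\lim_{n\to\infty}\frac{J_n}{n}=C(s,S):=\frac{K+\sum_{j=0}^{S-s-1}m(j)\,G(S-j)}{M(S-s)}. \tag{2}
$$

Indeed, the time and cost before the first order have finite means. The subsequent order cycles are independent and identically distributed, with the numerator as their mean cost and the denominator as their mean length.

As in the theorem of CF, we are given a pair $(s^*,S^*)$ that minimizes $C$, and we put $\gamma=C(s^*,S^*)$. We also keep their standing assumption.

**Assumption 1:** $\liminf_{|y|\to\infty}G(y)>K+G(y_0)$.

By (2), $G(y_0)\le\gamma\le C(y_0-1,y_0)\le K+G(y_0)$. The set $\{y:G(y)\le\gamma\}$ is therefore nonempty and finite. Let $a+1$ be its smallest element and $b$ its largest, so that

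$$
G(y)>\gamma\qquad\text{if } y\le a \text{ or } y>b. \tag{3}
$$

In the notation of CF, $a$ is the first candidate reorder point $s^1_\gamma$, and $b$ is $S^\gamma$. The loss may also exceed $\gamma$ at points between $a$ and $b$.

## 3. OPTIMALITY OF (s,S) POLICIES: A SHORT PROOF

The following is Definition 1 of CF, with the denominator of their inequality cleared.

**DEFINITION 1:** *The loss function is first reorder-point optimal if $s^*=a$ and*

$$
\sum_{j=0}^{x-a-1}m(j)\,[G(x-j)-\gamma]\le0\qquad\text{for } a<x\le b. \tag{4}
$$

**THEOREM 1:** *Let Assumption 1 hold, and let $G$ be first reorder-point optimal, or merely satisfy (4). Then, for every admissible policy, every initial position, and every $n\ge1$,*

$$
J_n\ge n\gamma-K. \tag{5}
$$

*Hence $\liminf_{n\to\infty} J_n/n\ge\gamma$, and the $(s^*,S^*)$ policy is average-cost optimal among all admissible policies.*

**PROOF:** Define

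$$
f(y)=[G(y)-\gamma]\,\mathbf 1_{\{a<y\le b\}},\qquad u(x)=\sum_{j\ge0}m(j)\,f(x-j).
$$

The sum has finitely many nonzero terms. Substituting (1) into it, and then using (3), we obtain

$$
u(x)-\sum_{i\ge0}\phi_i\,u(x-i)=f(x)\le G(x)-\gamma\qquad\text{for all }x. \tag{6}
$$

We claim that

$$
-K\le u(x)\le0\qquad\text{for all }x. \tag{7}
$$

For $x\le a$, we have $u(x)=0$. For $a<x\le b$, $u(x)$ is the left-hand side of (4), so $u(x)\le0$. For the same $x$, the minimality of $\gamma$ gives

$$
K+u(x)=M(x-a)\,[C(a,x)-\gamma]\ge0 .
$$

For $x>b$, we have $f(x)=0$, so (6) gives $u(x)=\sum_{i\ge1}\phi_i\,u(x-i)/(1-\phi_0)$. This is a weighted average of values of $u$ at smaller arguments, and (7) follows by induction on $x$.

Now take any admissible policy. In each period,

$$
K\mathbf 1_{\{y_t>x_t\}}\ge u(x_t)-u(y_t),\qquad E\,G(y_t)-\gamma\ge E\,u(y_t)-E\,u(x_{t+1}).
$$

The first inequality follows from (7). The second follows from (6), because $D_t$ is independent of $y_t$ and $u$ is bounded. Taking expectations in the first, adding the second, and summing over $t=1,\dots,n$ yields

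$$
J_n-n\gamma\ge u(x_1)-E\,u(x_{n+1})\ge-K .
$$

This is (5). By (2), the $(s^*,S^*)$ policy attains the average cost $\gamma$. ∎

The proof has a simple interpretation. Consider a system with the loss $\gamma+f$, which nowhere exceeds $G$. A manager of this system who never orders eventually pays exactly $\gamma$ per period, and $u(x)$ is the expected total deviation from that rate when starting at $x$. By (7), moving from one position to another saves at most $K$, which is the price of the move. Never ordering is thus optimal in the cheaper system, so the original system cannot be run for less than $\gamma$.

The proof does not use the equality $s^*=a$ or the location of $S^*$. The classical case therefore follows without any preliminary study of the minimizing pair.

**COROLLARY 2:** *Let Assumption 1 hold, and suppose that $G(y)\le\gamma$ for $a<y\le b$, as is the case when $G$ is quasiconvex. Then every pair that minimizes $C$ gives a policy that is average-cost optimal among all admissible policies.*

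**PROOF:** Every term in (4) is nonpositive, so Theorem 1 applies. ∎

The loss functions in Corollary 2 are those that CF call $\gamma$-uniformly-bounded.

## 4. A NUMERICAL EXAMPLE

This example is not needed for the proof. It shows why we lower the tails and leave the interior peaks alone.

Let demand be 1 or 2 with equal probabilities, and let $K=12$. Take $G(1)=2$, $G(2)=12$, $G(3)=3$, and $G(y)=20$ elsewhere. Then $m(0)=1$, $m(1)=1/2$, $m(2)=3/4$, and

$$
C(0,3)=\frac{12+3+6+3/2}{9/4}=10 .
$$

With the trial value $\gamma=10$, we have $a=0$ and $b=3$. The equality in (6) then produces Table 1.

**Table 1.** The functions in the proof of Theorem 1

| $x$ | $\le0$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $G(x)$ | 20 | 2 | 12 | 3 | 20 | 20 | 20 |
| $f(x)$ | 0 | −8 | 2 | −7 | 0 | 0 | 0 |
| $u(x)$ | 0 | −8 | −2 | −12 | −7 | −9.5 | −8.25 |

Each later value of $u$ is the mean of the preceding two, so (7) holds. The telescoping step shows that no policy has average cost below 10. Thus the trial value is correct, and $(0,3)$ is optimal. The loss is first reorder-point optimal, but Corollary 2 does not cover it, because $G(2)>\gamma$.

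Suppose that the right tail had not been lowered. The renewal sum at $x=4$ would then be $3$ instead of $-7$, violating (7).

Suppose instead that $G$ had been replaced by $\min\{G,\gamma\}$ everywhere, as is possible for convex losses [5]. The $(0,3)$ policy would then cost

$$
\frac{12+3+5+3/2}{9/4}=\frac{86}{9}<10 .
$$

No lower bound for the capped system can therefore establish the optimal cost of 10.

## 5. CONCLUDING REMARKS

The theorem of CF follows from the renewal equation and the two bounds in (7). On $(a,b]$, the upper bound is their hypothesis, and the lower bound says that no $(a,x)$ policy costs less than $\gamma$. Once the right tail of the loss is lowered, averaging carries both bounds to all higher positions. The argument does not produce a solution of the optimality equation for the original loss, since the theorem does not require one. Like the theorem of CF, it makes no assertion about loss functions that violate (4).

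## References

1. Benkherouf, L. (2008). On the optimality of $(s,S)$ inventory policies: A quasivariational approach. *Journal of Applied Mathematics and Stochastic Analysis* 2008: Article 158193.
2. Chen, F. & Zheng, Y.-S. (1994). Lower bounds for multi-echelon stochastic inventory systems. *Management Science* 40: 1426–1443.
3. Chen, F.Y. & Feng, Y. (2006). Optimization and optimality of $(s,S)$ stochastic inventory systems with non-quasiconvex costs. *Probability in the Engineering and Informational Sciences* 20: 287–306.
4. Feinberg, E.A. & Lewis, M.E. (2018). On the convergence of optimal actions for Markov decision processes and the optimality of $(s,S)$ inventory policies. *Naval Research Logistics* 65: 619–637.
5. Hu, M. (2026). A 5/2 guarantee for echelon stock $(s,S)$ policies in one-warehouse multi-retailer systems. Preprint, arXiv:2611.22468.
6. Iglehart, D.L. (1963). Optimality of $(s,S)$ policies in the infinite horizon dynamic inventory problem. *Management Science* 9: 259–267.
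7. Perera, S.C. & Sethi, S.P. (2023). A survey of stochastic inventory models with fixed costs: Optimality of $(s,S)$ and $(s,S)$-type policies—Discrete-time case. *Production and Operations Management* 32: 131–153.
8. Scarf, H. (1960). The optimality of $(S,s)$ policies in the dynamic inventory problem. In K. Arrow, S. Karlin, & P. Suppes (eds.), *Mathematical methods in the social sciences*. Stanford, CA: Stanford University Press.
9. van Foreest, N.D. & Kilic, O.A. (2023). An intuitive approach to inventory control with optimal stopping. *European Journal of Operational Research* 311: 921–924.
10. Veinott, A.F., Jr. (1966). On the optimality of $(s,S)$ inventory policies: New conditions and a new proof. *SIAM Journal on Applied Mathematics* 14: 1067–1083.
11. Veinott, A.F., Jr. & Wagner, H.M. (1965). Computing optimal $(s,S)$ inventory policies. *Management Science* 11: 525–552.
12. Zheng, Y.-S. (1991). A simple proof for optimality of $(s,S)$ policies in infinite-horizon inventory systems. *Journal of Applied Probability* 28: 802–810.
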